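# Follow the Dropout Leader on Every Interval

Claude

*Autonomous unpublished manuscript*

## Abstract

Van Erven, Kotłowski and Warmuth showed that following the leader on dropout-perturbed losses gives expected regret $O(\sqrt{L^*\ln K}+\ln K)$ against $K$ experts, without knowledge of the loss $L^*$ of the best one. They asked whether dropout can also handle shifting experts.

We give a dropout algorithm for which a bound of this form holds on all time intervals at once, with high probability, and with a cost $c$ charged for every change of expert. With probability $1-\delta$, on every interval $I=[s,t]$ and against every expert $k$, regret plus switching cost is
$$O\Big(\sqrt{c\,L_{I,k}\ln(Kt/\delta)}+c\ln(Kt/\delta)\Big),$$
where $L_{I,k}$ is the loss of $k$ on $I$. This order cannot be improved in general. The best earlier interval bound with switching costs holds only in expectation and has the length of $I$ in place of $L_{I,k}$.

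The algorithm takes $O(K\ln t)$ time per trial. On every loss sequence, its expected total cost exceeds that of the original dropout algorithm by at most a constant, so it keeps both the original worst-case rate and constant regret on i.i.d. losses. We also determine the exact leading constant of the original algorithm.

**Keywords:** Online learning, expert setting, dropout, shifting experts, adaptive regret, switching costs

## 1. Introduction

In prediction with expert advice, an algorithm selects one of $K$ experts in each trial and then sees the losses $\boldsymbol\ell_t\in[0,1]^K$. Binarized dropout perturbation (BDP), due to van Erven, Kotłowski and Warmuth (2014), replaces each loss by a random bit with mean $(1-\alpha)\ell_{t,k}$ and follows the expert whose bits have the smallest sum. Their main theorem bounds its expected regret by
$$\frac{4\sqrt{2L^*\ln(3K)}+3\ln(1+L^*)}{\alpha^2(1-\alpha)}+\frac{\ln(3K)}{\alpha(1-\alpha)^2}+\frac3\alpha .\tag{1.1}$$
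This has the optimal order and requires no tuning. However, it is a statement about one fixed expert over the whole sequence, and only about the mean. The first open question in their paper asks, among other things, for an efficient dropout algorithm for shifting experts (Herbster and Warmuth, 1998).

A strong way to handle shifts is to have small regret on every interval (Hazan and Seshadhri, 2009; Daniely et al., 2015). Luo and Schapire (2015) obtain such bounds in terms of the comparator's loss. Their algorithm outputs weights, and sampling from these independently gives high-probability bounds, but it may change experts in a constant fraction of the trials.

Perturbed leaders can change experts far less often (Kalai and Vempala, 2005; Devroye et al., 2013), as can a lazy version of Hedge (Geulen et al., 2010). Their choices are strongly dependent, so concentration is no longer automatic. With a cost $c\ge1$ per switch, Altschuler and Talwar (2018) use restarts to get $O(\sqrt{cT\ln K\ln(1/\delta)})$ with probability $1-\delta$, on the single interval $[1,T]$. Daniely and Mansour (2019) get $O(\sqrt{c|I|\ln(KT)})$ on each interval $I$, in expectation. This is the best interval bound with switching costs that we know of, and it underlies recent work such as Mhaisen and Iosifidis (2026).

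Our algorithm, the *dropout ladder*, has all four properties in the following table.

| | Every interval | Scales with comparator's loss | Switches charged | High probability |
|---|---|---|---|---|
| van Erven et al. (2014) | no | yes | no | no |
| Luo and Schapire (2015) | yes | yes | no | by sampling |
| Altschuler and Talwar (2018) | no | no | yes | yes |
| Daniely and Mansour (2019) | yes | no | yes | no |
| Theorem 3.1 | yes | yes | yes | yes |

To our knowledge, each of the two improvements over Daniely and Mansour is new even without the other. We also reduce the leading term of (1.1) to $\sqrt{2L^*\ln K/(\alpha(1-\alpha))}$ and show that this constant is exact. For $\alpha=1/2$, the coefficient falls from 32 to 2.

The ladder is a stack of two-way comparisons on top of BDP. Combining two strategies at almost no cost relative to one of them goes back to Even-Dar et al. (2008) and Kapralov and Panigrahy (2011). The latter authors, and Daniely and Mansour, also stack such combinations. We use dyadic lifetimes in the manner of Hazan and Seshadhri, measured in loss rather than time as in Zhang et al. (2019).

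The new ingredient is a dropout comparison that is harmless in an *exponential moment*, switches included. Arbitrarily many of these can therefore be stacked without their fluctuations accumulating. To prove this we read the dropout coins both forwards and backwards, a discrete form of an idea from stochastic calculus (Lyons and Zheng, 1988).

Some questions remain.

1. Can the stack be replaced by a single minimization over perturbed sequences of experts?
2. The constant in our interval bound is large. What is its best value?
3. What does the ladder achieve on an interval with i.i.d. losses when the preceding losses are arbitrary?

**Outline** Section 2 defines the algorithm. Section 3 states the worst-case results and proves the main theorem. Section 4 treats i.i.d. losses. The remaining proofs are in the appendix.

## 2. The Dropout Ladder

**Setting** There are $K\ge2$ experts, and the losses $\boldsymbol\ell_1,\dots,\boldsymbol\ell_T$ are fixed in advance. (With switching costs, an adversary who sees the algorithm's choices can force linear regret.) The algorithm does not know $T$. For its choices $\hat k_t$ and an interval $I$, write
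$$\widehat L_I=\sum_{t\in I}\ell_{t,\hat k_t},\qquad S_I=\sum_{t\in I}\mathbf 1\{\hat k_{t+1}\ne\hat k_t\},\qquad L_{I,k}=\sum_{t\in I}\ell_{t,k}.$$
A subscript $T$ stands for $[1,T]$, and $L^*=\min_kL_{T,k}$.

For a dropout probability $\alpha$, put $p=1-\alpha$ and $c=1/p$. The ladder uses $\alpha\ge1/2$. Any switching cost $c\ge2$ arises in this way, and smaller costs are covered by $\alpha=1/2$. In the proofs we divide all costs by $c$. The *scaled cost* in trial $t$ of a sequence of choices $a_1,a_2,\dots$ is
$$p\,\ell_{t,a_t}+\mathbf 1\{a_{t+1}\ne a_t\}\in[0,2].$$

**Binarized Dropout** A *perturbed loss* is an independent draw
$$\widetilde\ell_{t,k}\sim\mathrm{Bernoulli}(p\,\ell_{t,k}).\tag{2.1}$$
Let $D_t$ be the set of experts with the least total perturbed loss after trial $t$. BDP chooses $\hat k_{t+1}$ uniformly from $D_t$.

To avoid needless switches, we keep $\hat k_t$ if its perturbed loss in trial $t$ is 0, and redraw otherwise. In the first case, $D_t$ consists of the members of $D_{t-1}$ with perturbed loss 0. By induction, $\hat k_{t+1}$ is therefore uniform on $D_t$ given all perturbed losses. So this convention does not alter the expected regret.

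**Duels** A duel is between an expert $k$, the *challenger*, and another algorithm, the *incumbent*. Fix $\delta\in(0,1/2]$. For a duel that starts in trial $s$, define
$$\lambda=\ln\frac{Ks}{\delta},\qquad n_0=\lceil250\lambda\rceil,\qquad r(n)=6\sqrt{\frac{\lambda+\ln n}{n}},\qquad \phi(y)=\sum_{m=1}^{y}\big(1+10\,r(m)\big).$$
Since $\lambda\ge1$, the function $r$ decreases on $[1,\infty)$ and $r(n_0)\le1$. Also
$$y\le\phi(y)\le y+120\sqrt{y\big(\lambda+\ln(1+y)\big)}.\tag{2.2}$$

The duel keeps two numbers.

- $G_t$ is the incumbent's scaled cost on $[s,t]$, with $G_{s-1}=0$.
- $y_t$ is the challenger's counter. It starts at $y_{s-1}\sim\mathrm{Binomial}(n_0,1/2)$, which amounts to $n_0$ fictitious losses subjected to dropout. In each trial it grows by a fresh draw from (2.1).

In each trial $t$ of its life, the duel follows the perturbed leader:
$$\text{choose } k \text{ if } \phi(y_{t-1})<G_{t-1},\text{ and otherwise copy the incumbent.}\tag{2.3}$$
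Outside its life it copies the incumbent. By (2.3), it also does so in trial $s$.

**The Ladder** For each expert $k$, divide time into *epochs* numbered $0,1,2,\dots$. An epoch ends with the first trial in which its sum of $p\,\ell_{t,k}$ reaches 1, so this sum lies in $[1,3/2]$. A duel with challenger $k$ starts at the beginning of each epoch $i$. Its lifetime, in epochs of $k$, is the largest power of two dividing $i$, and is infinite for $i=0$.

Number all duels $j=1,2,\dots$ by starting time, breaking ties by expert. Layer 0 is BDP, and layer $j$ is duel $j$ with layer $j-1$ as its incumbent. Different layers use independent randomness.

```
Algorithm 1: The Dropout Ladder
Parameters    : dropout probability α in [1/2,1), confidence δ in (0,1/2]
Initialization: the only layer is BDP.
for t = 1, 2, ... do
    Put a new duel on top for each expert that begins an epoch.
    Play the choice of the top layer and observe the losses.
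    Update BDP and compute its choice for trial t+1.
    From bottom to top, update G and y in each duel and compute
        its choice for trial t+1.
    Remove the duels whose life has ended.
end
```

Each expert has at most one live duel of each lifetime. Trial $t$ therefore takes $O(K\ln(t+1))$ operations, counting a binomial draw as one.

## 3. Regret Bounded in Terms of the Loss on Each Interval

Define
$$B(L)=\sqrt{\frac{2L\ln K}{\alpha p}}+\frac{\ln K}{\alpha p}\left(3+\frac12\ln\Big(1+\frac{2\alpha pL}{\ln K}\Big)\right).$$
For fixed $\alpha$ this is $O(\sqrt{L\ln K}+\ln K)$.

**Theorem 3.1** *There is an absolute constant $C$ such that, for every $\alpha\in[1/2,1)$, every $\delta\in(0,1/2]$ and every loss sequence, the dropout ladder has the following properties.*

*(a) With probability at least $1-\delta$, simultaneously for all intervals $I=[s,t]$ and all experts $k$,*
$$\widehat L_I+cS_I-L_{I,k}\le C\left(\sqrt{c\,L_{I,k}\ln\frac{Kt}{\delta}}+c\ln\frac{Kt}{\delta}\right).\tag{3.1}$$

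*(b) For each $I$ and $k$, the expectation of the left side of (3.1) obeys the same bound.*

*(c) The expected total cost $\mathbb E[\widehat L_T+cS_T]$ exceeds that of BDP by at most $c\delta^2$. In particular,*
$$\mathbb E[\widehat L_T+cS_T]-L^*\le3B(L^*)+2c .$$

Part (c) has a smaller leading term than (1.1), although it also charges for switches. Its second statement follows from the first and from the next theorem, which is proved in Sections A.1 and A.2.

**Theorem 3.2** *For every $\alpha\in(0,1)$ and every loss sequence, BDP satisfies*
$$\mathbb E\widehat L_T-L^*\le B(L^*),\qquad \mathbb ES_T\le2pB(L^*)+1.$$
*Conversely, fix $K$ and $\alpha$, and let $\zeta_K$ be the expected maximum of $K$ independent standard normal variables. There are sequences with $L^*\to\infty$ on which the expected regret is at least $(\zeta_K-o(1))\sqrt{L^*/(\alpha p)}$.*

Since $\zeta_K\sim\sqrt{2\ln K}$, the leading constant in $B$ cannot be lowered.

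Summing (3.1) over segments and applying Cauchy–Schwarz gives a bound for shifting experts. The algorithm needs to know neither the number of shifts nor the comparator's loss.

**Corollary 3.3** *With probability at least $1-\delta$, every sequence of experts with $m$ constant segments and total loss $L$ satisfies*
$$\widehat L_T+cS_T-L\le C\Big(\sqrt{cmL\ln(KT/\delta)}+cm\ln(KT/\delta)\Big).$$

The following lower bound, proved in Section A.3, matches (3.1) whenever $c\ln(KT/\delta)\le L\le\sqrt T$.

**Theorem 3.4** *There is an absolute constant $c_0>0$ with the following property. Let $1\le c\le L\le T$ and $\delta\le1/22$. For every algorithm there is a loss sequence of length $T$ on which, with probability greater than $\delta$, some interval $I$ of length at most $L$ and some expert $k$ have*
$$\widehat L_I+cS_I-L_{I,k}\ge c_0\min\Big\{L,\sqrt{cL\ln\tfrac{KT}{L\delta}}\Big\}.$$

We prove Theorem 3.1 in three steps.

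1. A single duel costs little more than its challenger and essentially no more than its incumbent.
2. Starting from the birth of a duel, all younger duels together add little to its cost.
3. Every interval is covered by a few such stretches.

### 3.1. A Single Duel

Fix a duel that starts in trial $s$, and condition on all lower layers. The incumbent's scaled costs $g_t\in[0,2]$ and the challenger's scaled losses $q_t=p\,\ell_{t,k}\in[0,1/2]$ are then fixed numbers. The next two lemmas hold for any such numbers and ignore the end of the duel's life.

Write $\widetilde\ell_t=y_t-y_{t-1}$ and
$$f_t=\mathbf 1\{\phi(y_{t-1})<G_{t-1}\},\qquad f'_t=\mathbf 1\{\phi(y_t)<G_{t-1}\}.$$
Thus $f_s=0$ and $f'_t\le\min\{f_t,f_{t+1}\}$, and $f'_t=f_t$ whenever $\widetilde\ell_t=0$. Define
$$\begin{aligned}
\bar H_v&=\sum_{t=s}^v\Big(f_t(q_t-g_t)+|f_{t+1}-f_t|\Big),\\
W_v&=\sum_{t=s}^v\Big(f_t(q_t+4\widetilde\ell_t)-5f'_t\widetilde\ell_t\big(1+2r(y_t)\big)\Big),
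\end{aligned}$$
where the last product is 0 if $\widetilde\ell_t=0$. The quantity $\bar H_v$ will bound the duel's excess cost over the incumbent.

**Lemma 3.5** *For every $v\ge s$,*
$$\bar H_v\le W_v-(G_v-\phi(y_v))^++3f_{v+1}.$$

**Proof** Let $P_t=(G_t-\phi(y_t))^+$, so $P_{s-1}=0$. In trial $t$, update $y$ first and $G$ second. The first update lowers $P$ by at least $f'_t\widetilde\ell_t(1+10r(y_t))$. The second raises it by at most
$$f_{t+1}g_t\le f_tg_t+2(f_{t+1}-f_t)^+.$$
Let $u$ and $d$ count the upward and downward changes in $f_s,\dots,f_{v+1}$. Summing over $t$ and rearranging gives
$$\bar H_v\le\sum_tf_tq_t-\sum_tf'_t\widetilde\ell_t\big(1+10r(y_t)\big)-P_v+3u+d .$$
Here $u=d+f_{v+1}$. A downward change after trial $t$ requires $f_t=1$, $f'_t=0$ and $\widetilde\ell_t=1$, so $d\le\sum_t(f_t-f'_t)\widetilde\ell_t$. Substituting these two facts proves the lemma. ■

To control $W_v$, we generate the counter in two stages. Take independent $b_t\sim\mathrm{Bernoulli}(2q_t)$ and independent fair bits $\xi_1,\xi_2,\dots$, and put $Y_n=\xi_1+\dots+\xi_n$. The initial counter is $Y_{n_0}$. A trial with $b_t=1$ uses the next bit as $\widetilde\ell_t$, and a trial with $b_t=0$ has $\widetilde\ell_t=0$.

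Let $\chi_n=\mathbf 1\{(2+r(n))Y_n\ge n\}$. Call the duel *typical* if $\chi_n=1$ for all $n>n_0$, and denote this event by $\mathcal T$. For $n>n_0$ we have $r(n)\le1$, so $\chi_n=0$ implies
$$\frac n2-Y_n>\frac{n\,r(n)}{6}=\sqrt{n(\lambda+\ln n)}.$$
By Hoeffding's inequality,
$$\Pr(\mathcal T^c)\le\sum_{n>n_0}\Pr(\chi_n=0)\le\sum_{n>n_0}\frac{e^{-2\lambda}}{n^2}\le\varepsilon:=\frac{e^{-2\lambda}}{250}.\tag{3.2}$$

**Lemma 3.6 (Forwards and backwards)** *For every $v\ge s$, $\mathbb EW_v\le5\varepsilon$. Moreover, suppose that*
$$N\ge1,\qquad0<\eta\le\tfrac16\min\{1,r(N)\},\qquad\theta=\eta/120.\tag{3.3}$$
*Let $\mathcal N$ be the event that $y_t\le N$ for all $t\le v$ with $f'_t=1$. Then*
$$\mathbb E\big[e^{\theta W_v}\mathbf 1_{\mathcal T\cap\mathcal N}\big]\le1 .$$

**Proof** Let $\eta$ be either 0 or as in (3.3). Write $t(n)$ for the trial that uses bit $n$. Sums over $n$ run over the bits used in trials $s,\dots,v$. Define
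$$\begin{aligned}
W^{\rm f}&=\sum_{t=s}^vf_t\Big(q_t+4\widetilde\ell_t-(1+\eta)\,5(b_t-\widetilde\ell_t)\Big),\\
W^{\rm b}&=\sum_nf'_{t(n)}\chi_n\Big(1-\xi_n-(1+\eta)(1+r(n))\xi_n\Big).
\end{aligned}$$

*Decomposition.* Consider a bit with $f'_{t(n)}\xi_n=1$, so that $1\le Y_n\le n$. We claim that
$$(1+\eta)^2(1+r(n))\le1+2r(Y_n).$$
For $\eta=0$ this follows because $r$ decreases. For $\eta>0$ it holds on $\mathcal N$, since the left side is at most $1+r(n)+\frac{13}{3}\eta\le1+r(n)+r(N)$ and $Y_n\le N$.

Because $f_t(b_t-\widetilde\ell_t)=f'_t(b_t-\widetilde\ell_t)$, the claim yields
$$W_v\le W^{\rm f}+5(1+\eta)\Big(W^{\rm b}+\sum_{n>n_0}(1-\chi_n)\Big).\tag{3.4}$$
This holds always if $\eta=0$, and on $\mathcal N$ otherwise.

*Forwards.* Given the earlier trials, $f_t$ is known. The variables $U=q_t+4\widetilde\ell_t$ and $V=5(b_t-\widetilde\ell_t)$ lie in $[0,5]$, and both have conditional mean $5q_t$.

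*Backwards.* Condition on all the $b_t$ and on $Y_n,Y_{n+1},\dots$. This determines $f'_{t(n)}\chi_n$ and all terms of $W^{\rm b}$ with index above $n$. By exchangeability, $\xi_n$ has conditional mean $Y_n/n$. The variables $U=1-\xi_n$ and $V=(1+r(n))\xi_n$ lie in $[0,2]$. If $\chi_n=1$, the conditional mean of $U$ is at most that of $V$.

For $\eta=0$ we conclude that $\mathbb EW^{\rm f}=0$ and $\mathbb EW^{\rm b}\le0$. Together with (3.2) and (3.4), this gives $\mathbb EW_v\le5\varepsilon$.

*Exponential moment.* If $U,V\in[0,\beta]$ and $\mathbb EU\le\mathbb EV$, then for $0\le h\le\eta/(5\beta)$,
$$\mathbb Ee^{h(U-(1+\eta)V)}\le1-h\eta\,\mathbb EV+5h^2\beta\,\mathbb EV\le1 .$$
Here we used $e^z\le1+z+z^2$ for $z\le1$, and $(U-(1+\eta)V)^2\le\beta(U+4V)$. Apply this term by term, with the two conditionings above. Since $2\theta\le\eta/25$ and $10(1+\eta)\theta\le\eta/10$, we obtain
$$\mathbb Ee^{2\theta W^{\rm f}}\le1,\qquad\mathbb Ee^{10(1+\eta)\theta W^{\rm b}}\le1 .$$
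The last sum in (3.4) vanishes on $\mathcal T$, so Cauchy–Schwarz finishes the proof. ■

We now take the end of the duel's life into account.

**Lemma 3.7** *Fix $v\ge s$. Let $H$ be the scaled cost of the duel on $[s,v]$ minus that of its incumbent.*

1. *If the duel is alive in trial $v$, its scaled cost on $[s,v]$ is at most $\phi(y_v)+W_v+4$.*
2. *$\mathbb EH\le5\varepsilon$.*
3. *If (3.3) holds and the incumbent's scaled cost on $[s,v]$ is at most $N$, then $\mathbb E[e^{\theta H}\mathbf 1_{\mathcal T}]\le1$.*

**Proof** Let $w$ be the last trial in $[s,v]$ in which the duel is alive. Checking the four values of $(f_t,f_{t+1})$ shows that its scaled cost in a trial $t\le w$ is at most
$$f_tq_t+(1-f_t)g_t+|f_{t+1}-f_t|,$$
except that expiry after trial $w$ may add $f_{w+1}$. Any later trials contribute nothing to $H$. Hence
$$H\le\bar H_w+f_{w+1},$$
and part 1 follows from Lemma 3.5.

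For the other parts, continue the duel after trial $w$ with $R$ imaginary trials in which $q_t=1/2$ and $g_t=0$. Almost surely, $f_t$ eventually becomes 0 and stays there. The new terms of $\bar H$ are nonnegative, and they then add up to at least $f_{w+1}$. By Lemma 3.5,
$$H\le\bar H_{w+R}\le W_{w+R}\qquad\text{for all sufficiently large }R.$$
Throughout this extended duel, $f'_t=1$ implies $y_t\le\phi(y_t)<G_w$. Consequently $W_{w+R}\ge-5G_w$, and under the hypothesis of part 3 the event $\mathcal N$ is certain. Both parts now follow from Lemma 3.6 and Fatou's lemma. ■

### 3.2. Regret from the Start of a Duel

Append all-ones loss vectors after trial $T$, so that every epoch ends. This changes no cost up to trial $T$. We use a subscript $j$ for the quantities of duel $j$. At most $K$ duels start in each trial, so
$$\sum_je^{-2\lambda_j}\le\sum_{s\ge1}\frac{K\delta^2}{(Ks)^2}\le\delta^2 .\tag{3.5}$$

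A *block* consists of the first $m\ge1$ epochs in the life of some duel. If $Q$ is the challenger's scaled loss on the block, then $m\le Q\le3m/2$. With $\lambda$ the parameter of that duel, put
$$\mu=\lambda+\ln(1+Q),\qquad\Delta=\sqrt{(Q+\mu)\mu}.$$
Note that $1\le\mu\le\Delta\le Q+\mu$.

**Lemma 3.8** *There is an absolute constant $C_1$ such that, for every block, the ladder's scaled cost $\Gamma$ on the block satisfies $\mathbb E\Gamma\le Q+C_1\Delta$ and*
$$\Pr\big(\Gamma>Q+C_1\Delta\text{ and all duels are typical}\big)\le3e^{-2\mu}.$$

**Proof** Let the block be $[s,v]$ and belong to duel $j_0$. The quantities $y_v$, $W_v$, $\phi$ and $n_0$ below refer to this duel. Let $\Gamma_j$ be the scaled cost of layer $j$ on $[s,v]$.

A duel $j>j_0$ starts no earlier than $s$ and copies its incumbent up to and including its first trial. If it starts after $v$, it has no effect on the block. Otherwise, conditionally on the lower layers, Lemma 3.7 applies to it with $H=\Gamma_j-\Gamma_{j-1}$, and the incumbent's cost in that lemma is at most $\Gamma_{j-1}$.

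*Expectation.* Lemmas 3.6 and 3.7 give
$$\mathbb E\Gamma\le\mathbb E\phi(y_v)+4+5\sum_j\varepsilon_j .$$
The upper bound in (2.2) is concave, and $\mathbb Ey_v=Q+n_0/2$. By Jensen's inequality and (3.5), $\mathbb E\Gamma\le Q+O(\Delta)$.

*The duel $j_0$.* By Bernstein's inequality, $y_v\le n_0+Q+2\sqrt{Q\mu}+2\mu$ except with probability $e^{-2\mu}$. In that case $y_v\le Q+O(\Delta)$ and $\lambda+\ln(1+y_v)=O(\mu)$, so (2.2) gives
$$\phi(y_v)+4\le Q+C_2\Delta\tag{3.6}$$
for an absolute constant $C_2$. Choose an absolute constant $A\ge36$ with $1+C_2+480\sqrt A\le A$, and set
$$N=A(Q+\mu),\qquad\eta=\sqrt{\mu/N},\qquad\theta=\eta/120 .$$
For every $j\ge j_0$ we have $\mu\le\lambda_j+\ln N$, so (3.3) holds for all these duels. Furthermore,
$$2\mu/\theta=240\sqrt A\,\Delta,\qquad Q+C_2\Delta+4\mu/\theta\le N.\tag{3.7}$$
In particular, (3.6) implies $y_v\le N$. By Lemma 3.6 and Markov's inequality, the probability that $\mathcal T_{j_0}$ and (3.6) hold while $W_v>2\mu/\theta$ is at most $e^{-2\mu}$. If duel $j_0$ is typical and neither exceptional event occurs, part 1 of Lemma 3.7 gives
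$$\Gamma_{j_0}\le Q+C_2\Delta+2\mu/\theta.\tag{3.8}$$

*The younger duels.* Reveal the randomness one layer at a time. By part 3 of Lemma 3.7,
$$Z_j=e^{\theta(\Gamma_j-\Gamma_{j_0})}\prod_{i=j_0+1}^j\mathbf 1_{\mathcal T_i}\,\mathbf 1\{\Gamma_{i-1}\le N\}$$
is a nonnegative supermartingale in $j$, with $Z_{j_0}=1$. By the maximal inequality, $Z_j\le e^{2\mu}$ for all $j$, except with probability $e^{-2\mu}$.

Suppose that this holds, that (3.8) holds and that all duels are typical. We show by induction that $\Gamma_j\le\Gamma_{j_0}+2\mu/\theta$. If this is true for layers $j_0,\dots,j-1$, then their costs are at most $N$ by (3.7). All indicators in $Z_j$ therefore equal 1, and $Z_j\le e^{2\mu}$ is the claim for $j$. At the top layer we obtain $\Gamma\le Q+(C_2+480\sqrt A)\Delta$. ■

### 3.3. From Blocks to Intervals

**Proof of Theorem 3.1** By (3.2), (3.5) and Lemma 3.8, the probability that some block has $\Gamma>Q+C_1\Delta$ is at most
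$$\sum_je^{-2\lambda_j}\Big(\frac1{250}+\sum_{m\ge1}\frac3{(1+m)^2}\Big)\le2\delta^2\le\delta .$$
Suppose that no block does.

Fix $I=[s,t]$ and $k$. Put $\Lambda=\ln(Kt/\delta)$, and let $w$ be the power of two in $[\Lambda,2\Lambda)$. Let $s$ and $t$ lie in epochs $i_1$ and $i_2$ of expert $k$, and round $i_1$ down to a multiple $i_0$ of $w$. The epochs $i_0,\dots,i_2$ cover $I$. Their number $m$ is at most $pL_{I,k}+w+1$, and the scaled loss of $k$ on them is at most $pL_{I,k}+\frac32(w+1)$.

Partition these epochs into blocks as follows. Take the whole life of the duel of $k$ that starts in epoch $i_0$, then the life of the one that starts immediately afterwards, and so on. Cut the last block off after epoch $i_2$.

Each lifetime in this sequence is at least twice the previous one. So the lengths of all blocks but the last are distinct powers of two between $w$ and $m$. Every block starts by trial $t$ and has at most $t$ epochs, which gives $\mu\le2\Lambda$. Summing a geometric series, the values of $\Delta$ for these blocks add up to
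$$O\Big(\sqrt{(m+\Lambda)\Lambda}\Big)=O\Big(\sqrt{pL_{I,k}\Lambda}+\Lambda\Big).$$
Costs are nonnegative, so the cost on $I$ is at most the cost on the blocks:
$$p\widehat L_I+S_I\le pL_{I,k}+O\Big(\sqrt{pL_{I,k}\Lambda}+\Lambda\Big).$$
Multiplying by $c=1/p$ proves (a).

The partition is deterministic, so the same calculation with the expectation bound of Lemma 3.8 proves (b).

For (c), apply part 2 of Lemma 3.7 with $v=T$ to every duel that starts by trial $T$. The expected scaled cost of the top layer exceeds that of layer 0 by at most $5\sum_j\varepsilon_j\le\delta^2$. Now multiply by $c$ and use Theorem 3.2. ■

## 4. Constant Regret and Switching Cost on IID Losses

Theorem 3.1(c) holds for each loss sequence separately. The ladder therefore inherits the behaviour of BDP on easy data.

**Theorem 4.1** *Let $\gamma,\rho\in(0,1]$. Suppose the loss vectors are independent, and some expert $k^*$ has $\mathbb E[\ell_{t,k}-\ell_{t,k^*}]\ge\gamma$ for all $t$ and all $k\ne k^*$. Put*
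$$\tau=\left\lceil\frac2{p^2\gamma^2}\ln\frac{8K}{p^2\gamma^2\rho}\right\rceil .$$
*With probability at least $1-\rho$ over the losses, the ladder satisfies*
$$\mathbb E[\widehat L_T+cS_T]-L^*\le3B(\tau)+4c\qquad\text{for all }T,$$
*where the expectation is over its own randomness.*

For fixed $\alpha$, this has the order that van Erven et al. (2014, Section B.1) obtain for the regret of BDP alone. The proof is in Appendix B.

## Appendix A. Remaining Proofs for Section 3

### A.1. The Upper Bounds in Theorem 3.2

Like van Erven et al., we binarize the losses and hand them out one at a time. We do not need their reduction to a worst-case sequence.

Draw independent $b_{t,k}\sim\mathrm{Bernoulli}(\ell_{t,k})$. Give each expert an infinite sequence of independent coins, each *kept* with probability $p$ and *dropped* otherwise. The pairs $(t,k)$ with $b_{t,k}=1$, in lexicographic order, are called *steps*. Each step uses the next coin of its expert, and $\widetilde\ell_{t,k}=1$ exactly when $(t,k)$ is a step whose coin is kept.

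An expert's *count* is its number of kept coins so far. The *level* is the smallest count, and the experts that attain it are the *leaders*. The final level $M$ satisfies $\mathbb EM\le pL^*$.

Among the steps taken by a leader at level $m$, let $z_m$ count those with a dropped coin. Let $e_m$ count those with a kept coin that leave the level unchanged. There is exactly one further such step if $M>m$, namely the one that raises the level, and none otherwise. Define
$$\psi(x)=\min\{x/2,\ \ln(1+x)\},\qquad\Phi=\sum_{m\ge0}\psi(e_m).$$
On $[0,\infty)$, the function $\psi$ is increasing, concave and $\frac12$-Lipschitz.

**Reduction to $\Phi$** Let $\pi_t$ be the fraction of $D_{t-1}$ with perturbed loss 1 in trial $t$. Then $p\,\mathbb E\widehat L_T=\mathbb E\sum_t\pi_t$, and exactly $M$ trials have $\pi_t=1$.

In the other trials at level $m$, the set of leaders only shrinks. It loses at most $e_m$ members and never becomes empty. Their values of $\pi_t$ therefore sum to at most $\sum_{i=2}^{e_m+1}1/i\le\psi(e_m)$. Hence
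$$p\,\mathbb E\widehat L_T\le pL^*+\mathbb E\Phi .$$

Given the perturbed losses, a switch after trial $t$ has probability $\pi_t$ if $\pi_t<1$, and $1-1/|D_t|$ if $\pi_t=1$. In the second case, if the new level is $m<M$, then all members of $D_t$ must later leave level $m$. Thus $|D_t|\le e_m+1$ and $1-1/|D_t|\le\psi(e_m)$. Allowing 1 for the last level, we get
$$\mathbb ES_T\le2\,\mathbb E\Phi+1 .$$
It remains to show that $\mathbb E\Phi\le pB(L^*)$.

**Forwards and Backwards** Condition on the $b_{t,k}$ and fix $m\ge1$. Each coin is independent of the earlier ones, so
$$\alpha\,\mathbb E\big[e_m+\mathbf 1\{M>m\}\big]=p\,\mathbb Ez_m .$$

Now consider a step that uses the $n$-th coin of its expert. Let $E$ be the event that this expert is a leader at level $m$ *after* the step. This event depends only on the counts after the step, so by exchangeability
$$\Pr(E,\text{ dropped})=\frac{n-m}{m}\Pr(E,\text{ kept}).$$
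The left side sums over steps to $\mathbb Ez_m$. The event on the right occurs exactly when this step raises the level to $m$.

Let $\nu_{k,m}$ be the number of dropped coins before the $m$-th kept coin of expert $k$. Let $\nu^*_m$ be its value for the expert that raises the level to $m$. We have shown that $\mathbb Ez_m=\mathbb E[\mathbf 1\{M\ge m\}\nu^*_m]/m$, and hence
$$\mathbb Ee_m=\Pr(M=m)+\mathbb E\Big[\mathbf 1\{M\ge m\}\frac{p\nu^*_m-\alpha m}{\alpha m}\Big].\tag{A.1}$$

For $0\le u<1$, the geometric variable $\nu_{k,1}$ satisfies
$$\frac{d}{du}\ln\mathbb Ee^{up\nu_{k,1}}=\frac{\alpha p}{e^{-pu}-\alpha}\le\frac{\alpha}{1-u}.$$
It follows that $\ln\mathbb Ee^{u(p\nu_{k,m}-\alpha m)}\le\alpha mu^2/(2(1-u))$, and so
$$\mathbb E\max_k(p\nu_{k,m}-\alpha m)\le\inf_{0<u<1}\Big(\frac{\ln K}{u}+\frac{\alpha mu}{2(1-u)}\Big)=\sqrt{2\alpha m\ln K}+\ln K .$$

Changing a coin from dropped to kept can only increase $M$ and can only decrease $\max_k\nu_{k,m}$. By the inequality of Harris (1960), an increasing and a decreasing square-integrable function of independent variables have nonpositive covariance. Put $\kappa=(\ln K)/\alpha$ and $h(m)=\sqrt{\kappa/(2m)}$. Bounding $\nu_m^*$ by $\max_k\nu_{k,m}$ in (A.1) then gives
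$$\mathbb Ee_m\le\Pr(M=m)+\Pr(M\ge m)\big(2h(m)+2h(m)^2\big).$$
This remains true after averaging over the $b_{t,k}$.

**Summing over Levels** We have $\psi(2h+2h^2)\le h+\min\{h,h^2\}$. Jensen's inequality, conditionally on $M\ge m$, yields
$$\mathbb E\psi(e_m)\le\tfrac12\Pr(M=m)+\Pr(M\ge m)\big(h(m)+\min\{h(m),h(m)^2\}\big).$$
Also $\psi(e_0)\le\ln K$. Since $h$ decreases, comparison with an integral and a second use of Jensen's inequality give
$$\begin{aligned}
\mathbb E\Phi&\le\ln K+\frac12+\int_0^{pL^*}\big(h(x)+\min\{h(x),h(x)^2\}\big)\,dx\\
&\le\ln K+\frac12+\sqrt{2\kappa pL^*}+\kappa+\frac\kappa2\ln\Big(1+\frac{2pL^*}{\kappa}\Big)\le pB(L^*).\qquad■
\end{aligned}$$

### A.2. The Lower Bound in Theorem 3.2

Constants in this section may depend on $K$ and $\alpha$. We use one of the canonical sequences of van Erven et al. In each of $2L$ rounds, the experts receive a unit loss in turn, in separate trials. Expert 1 is skipped after round $L$, so $L^*=L$ and $M\le L$.

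By Hoeffding's inequality, $\mathbb EM=pL-o(1)$, and $|M-pL|\le L^{2/3}$ except with probability $e^{-\Omega(L^{1/3})}$.

At a level $m<M$, the leaders drop out one at a time. The values $\pi_t<1$ therefore sum to exactly $\sum_{i=2}^{e_m+1}1/i$. This equals $e_m/2$ unless three experts are tied at that level.

In round $n$, the counts are independent binomial variables with point masses $O(n^{-1/2})$. A triple tie thus has probability $O(1/n)$, and the expected number of affected levels is $O(\ln L)$. Since $e_m<K$,
$$p(\mathbb E\widehat L_T-L)\ge\frac12\sum_{m\ge1}\mathbb Ee_m-O(\ln L).$$

Every expert uses its $n$-th coin in round $n$, so $\nu_m^*=\max_k\nu_{k,m}$ when $M\ge m$. Let $X_m=\max_k(p\nu_{k,m}-\alpha m)/\sqrt{\alpha m}$. Then $\mathbb EX_m^2\le K$, and the central limit theorem gives $\mathbb EX_m\to\zeta_K$. By (A.1), Cauchy–Schwarz and the concentration of $M$,
$$\sum_{m\ge1}\mathbb Ee_m\ge\sum_{1\le m\le pL}\frac{\mathbb EX_m}{\sqrt{\alpha m}}-O(L^{1/6})=(2\zeta_K-o(1))\sqrt{pL/\alpha}.$$
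The last two displays prove the claim. ■

### A.3. Proof of Theorem 3.4

We use the standard device of holding random losses constant for about $c$ trials (see, for example, Altschuler and Talwar, 2018), and repeat the construction many times.

Let $b=\lfloor c\rfloor$, $n=\lfloor L/b\rfloor$, $R=\lfloor T/L\rfloor$ and $\epsilon=2\delta/R\le1/11$. Use $R$ periods, each made of $n$ rounds of $b$ trials, and give zero loss in any remaining trials. Let $d=\min\{n,\lfloor\log_2K\rfloor\}$, and label the experts with strings in $\{0,1\}^d$ so that every string occurs.

Split each period into $d$ groups of at least $n/(2d)$ rounds. For each round in group $i$, draw a fair bit. The experts whose $i$-th bit differs from it lose 1 in every trial of the round, and the others lose 0.

Fix a period and condition on the past. Let $X$ be the number of rounds in which the algorithm's first choice has loss 1. Then $X\sim\mathrm{Binomial}(n,1/2)$. Each such round costs at least $b$, whether or not the algorithm switches. The best expert loses $b(n/2-V)$, where $V=\frac12\sum_i|\Sigma_i|$ and $\Sigma_i$ is the sum of the bits of group $i$, written as signs. Regret plus switching cost on the period is therefore at least $bZ$, with $Z=X-n/2+V$.

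We bound $Z$ from below in two ways.

- Let $j=\min\{n,\lfloor\log_{11}(1/\epsilon)\rfloor\}\ge1$. By the Paley–Zygmund inequality and symmetry, a sum of $m$ fair signs is at least $\sqrt m/2$ with probability at least $3/32$. Split the $n$ signs that make up $2X-n$ into $j$ sets of size at least $n/(2j)$. This shows that $Z\ge\sqrt{nj/32}$ with probability at least $(3/32)^j\ge\epsilon$.
- Khintchine's inequality gives $\mathbb EZ\ge\sqrt{nd}/4$. Both $X$ and $V$ have variance at most $n/4$, so $\operatorname{Var}Z\le n$. If $d\ge256$, Chebyshev's inequality gives $Z\ge\sqrt{nd}/8$ with probability at least $3/4$.

If $d<256$, then $\max\{j,d\}\le256j$. So in every case, with conditional probability at least $\epsilon$, the quantity $bZ$ is at least an absolute constant times $b\sqrt{n\max\{j,d\}}$. This is at least the bound in the theorem for a suitable $c_0$.

Some period achieves this with probability at least $1-(1-\epsilon)^R\ge1-e^{-2\delta}>\delta$. Averaging over the random bits yields a fixed loss sequence with the same property. ■

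## Appendix B. Proof for Section 4

**Proof of Theorem 4.1** Let $a=p^2\gamma^2/2$, and consider BDP under the joint law of losses and perturbations. For $k\ne k^*$, the differences $\widetilde\ell_{t,k}-\widetilde\ell_{t,k^*}$ are independent over $t$, lie in $[-1,1]$ and have mean at least $p\gamma$. Let $V$ be the number of $t\ge\tau$ with $D_t\ne\{k^*\}$. By Hoeffding's inequality,
$$\mathbb EV\le K\sum_{t\ge\tau}e^{-at}\le\frac{2K}{a}e^{-a\tau}\le\frac\rho2 .$$
By Markov's inequality, the conditional mean of $V$ given the losses is at most 1, except with probability $\rho/2$. The same estimate for the unperturbed losses shows that $k^*$ is the best expert at every time $T\ge\tau$, again except with probability $\rho/2$.

Fix losses with both properties. Up to trial $\min\{T,\tau\}$, Theorem 3.2 bounds the expected regret plus switching cost of BDP by $3B(\tau)+c$. After trial $\tau$, its cost exceeds the loss of $k^*$ by at most $(1+2c)V$. By Theorem 3.1(c), the ladder adds at most $c\delta^2$ in expectation. Since $c\ge2$ and $\delta\le1/2$, the total is at most $3B(\tau)+4c$. ■
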